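# A Short Convergence Proof for Iterative Thresholding with Concave Sparsity Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Malek-Mohammadi *et al.* for successive concave sparsity approximation (SCSA) asserts that iterative thresholding with a bounded concave penalty converges to a stationary point. We give a short proof for least squares, the loss that SCSA uses, and for a larger class of analytic losses. It covers every sensing matrix, admissible penalty and starting point, and a wider range of step sizes. Although the cost is not coercive, a first-passage argument bounds the iterates in a few lines. The only outside input is the classical gradient inequality for analytic functions, and for the exponential penalty the maximum principle can replace it. The original wording allows any convex loss with a Lipschitz gradient. Two counterexamples show that the assertion is false in that generality.

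## I. Introduction

Compressed sensing seeks a sparse vector from measurements $b=A\tilde x+w$, where $A\in\mathbb R^{n\times m}$, $n<m$, and $w$ is noise. Since $\ell_0$ minimization is intractable, many recovery methods use a concave substitute for the $\ell_0$ norm. For each value of an accuracy parameter $\sigma>0$, the SCSA algorithm [1] considers

$$
\min_x\; g(x)=h(x)+\Phi(x),\qquad \Phi(x)=\lambda_\sigma\sum_{i=1}^m f(|x_i|/\sigma). \tag{1}
$$

Here $\lambda_\sigma>0$, the loss is $h(x)=\|Ax-b\|^2$, and $f$ is a concave function such as $1-e^{-t}$. Program (1) is treated by the thresholding iteration

$$
x_k\in\operatorname*{argmin}_x\Big\{\langle x-x_{k-1},\nabla h(x_{k-1})\rangle+\frac1{2\mu}\|x-x_{k-1}\|^2+\Phi(x)\Big\}. \tag{2}
$$

Let $M$ be the Lipschitz constant of $\nabla h$, and let $-M'\le 0$ be the infimum of the second derivative of $\lambda_\sigma f(t/\sigma)$ over $t\ge0$. Theorem 2 of [1] states that $\{x_k\}$ converges to a stationary point of (1) whenever $0<\mu<1/(M+M')$. It is worded for any convex $h$ with a Lipschitz gradient.

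### A. Contribution

For least squares, we prove this statement with no additional hypothesis, and for all $0<\mu<1/M$. The same proof applies to any loss $h(x)=H(Ax)$ with a Lipschitz gradient, provided that $H$ is real analytic and has bounded sublevel sets.

We do not prove convergence for every convex loss, because that statement is false (Proposition 1). For such losses, we prove that every cluster point is stationary.

### B. Connections to Previous Work

The proof in [1, Appendix B] has a gap, described in Section II-A, and we know of no complete proof in the literature. The shortest one we can assemble from published results uses three theorems:

- Attouch, Bolte and Svaiter [2] prove convergence of *bounded* proximal gradient sequences under the nonsmooth Kurdyka–Łojasiewicz property.
- Bolte, Daniilidis and Lewis [3] establish that property for continuous subanalytic functions.
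- Meshulam [4] proves, by induction on the dimension, that relaxed projections onto finitely many affine subspaces have bounded orbits; see also [5] and the related perceptron cycling theorem [6]. For least squares, (2) can be factored into such projections.

The proof below uses none of these theorems and no subdifferential calculus. Its main new step is the direct argument for boundedness.

Several other ingredients are borrowed. The descent inequality (4) is standard [2]. The summation that ends the proof is Łojasiewicz's argument [7], in a discrete form close to [8], [9]. Zeng, Lin and Xu [10] also restrict the gradient inequality to a support; see [11] for a recent use. They first fix the support by means of a jump in the thresholding map. That jump is absent here in general, so we treat all nearby sign patterns together. Deducing convergence from the absence of a continuum of stationary points, as in Section IV, goes back to Ostrowski [12]. Woodworth and Chartrand [13] follow that strategy for $p$-shrinkage.

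### C. Notations and Outline

We write $x_{k,i}$ for the $i$th entry of $x_k$ and $\partial_i$ for the $i$th partial derivative. The norm $\|\cdot\|$ is Euclidean, $\operatorname{sign}(0)=0$, and $d_k=\|x_k-x_{k-1}\|$.

Section II explains the difficulty and the idea. Section III contains the theorem and its complete proof. Section IV gives an alternative last step for the exponential penalty, and Section V concludes. The counterexamples are verified in the Appendix.

## II. Main Idea of the Proof

### A. Motivation

The argument in [1] obtains $\sum_k d_k^2<\infty$ and infers that $\{x_k\}$ converges. However, a sequence with square-summable steps may escape to infinity or circle forever. Both can happen for (2).

**Proposition 1.** *Let $f(t)=1-e^{-t}$, $\sigma=\lambda_\sigma=1$ and $\mu=1/4$. Each of the following occurs for some convex $h$ with an $M$-Lipschitz gradient and $\mu<1/(M+M')$.*

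1. *The loss $h$ is positive and real analytic, and (1) has no stationary point.*
2. *The loss $h$ is strongly convex, and (2) generates a bounded sequence whose cluster points fill a circle.*

The proof is in the Appendix. A convergence proof must therefore use more about $h$ than convexity, both to bound the iterates and to rule out circling.

### B. Properties of the Penalty

The admissible functions of [1] are the following.

**Property 1.** The function $f:\mathbb R\to[-\infty,\infty)$ is concave, vanishes exactly at $0$, and tends to $1$ at $+\infty$. It is real analytic on an open interval containing $[0,\infty)$, and $f''$ is bounded below on $[0,\infty)$.

Put $\varphi(t)=\lambda_\sigma f(t/\sigma)$, so that $\Phi(x)=\sum_i\varphi(|x_i|)$. A concave function with a negative slope somewhere tends to $-\infty$, so $\varphi'\ge0$ on $[0,\infty)$. We use only this inequality, analyticity, and $\varphi(0)=0$. In particular, $\Phi$ is continuous and nonnegative, and the minimum in (2) is attained.

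As in [1], a point $x$ is *stationary* if $-\nabla h(x)$ lies in the Clarke subdifferential of $\Phi$ at $x$. Explicitly,

$$
\begin{cases}
\partial_ih(x)+\operatorname{sign}(x_i)\,\varphi'(|x_i|)=0&\text{if }x_i\ne0,\\
|\partial_ih(x)|\le\varphi'(0)&\text{if }x_i=0.
\end{cases} \tag{3}
$$

### C. The Main Idea

The iterates can escape only along a direction $z$ with $Az=0$. The gradient step does not change $\langle z,x\rangle$. Far out in the direction $z$, the point $x$ has the same signs as $z$ on the support of $z$, so thresholding cannot increase $\langle z,x\rangle$. Hence no iterate can be the *first* to get that far.

Near a cluster point, $g$ consists of finitely many analytic pieces, one for each sign pattern. The smooth gradient inequality applies to whichever piece contains the current iterate, so the pattern need not settle.

## III. Convergence Analysis

We use one classical fact.

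*Gradient inequality* (Łojasiewicz [7]; see also [8]): If $G$ is real analytic near $p\in\mathbb R^d$, then there are $\theta\in[\frac12,1)$ and $C>0$ such that $|G(x)-G(p)|^\theta\le C\|\nabla G(x)\|$ for all $x$ near $p$.

The inequality remains true near $p$ when $\theta$ is increased. Hence finitely many functions admit common constants.

**Theorem 1.** *Let $f$ have Property 1, let $\nabla h$ be $M$-Lipschitz, and let $0<\mu<1/M$. Let $\{x_k\}$ be any sequence satisfying (2).*

- *(a) Every cluster point of $\{x_k\}$ is stationary.*
- *(b) If $h(x)=H(Ax)$, where $H$ has bounded sublevel sets, then $\{x_k\}$ is bounded.*
- *(c) If $h$ is real analytic and $\{x_k\}$ has a cluster point, then $\sum_kd_k<\infty$, so $\{x_k\}$ converges.*

*In particular, for $h(x)=\|Ax-b\|^2$ and arbitrary $A$, $b$ and $x_0$, the sequence converges to a stationary point of (1).*

*Proof.* Compare the values of the objective in (2) at $x_k$ and at $x_{k-1}$. Adding the Taylor bound $h(x_k)\le h(x_{k-1})+\langle x_k-x_{k-1},\nabla h(x_{k-1})\rangle+\frac M2d_k^2$ gives

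$$
g(x_k)+a\,d_k^2\le g(x_{k-1}),\qquad a=\tfrac12(1/\mu-M)>0. \tag{4}
$$

Differentiating the same objective in a nonzero coordinate of its minimizer gives

$$
\frac{x_{k,i}-x_{k-1,i}}{\mu}=-\partial_ih(x_{k-1})-\operatorname{sign}(x_{k,i})\,\varphi'(|x_{k,i}|)\qquad\text{if }x_{k,i}\ne0. \tag{5}
$$

*(a) Stationarity.* Let $\bar x$ be a cluster point. By (4) and continuity,

$$
\Delta_k:=g(x_k)-g(\bar x)\downarrow0\qquad\text{and}\qquad d_k\to0. \tag{6}
$$

Thus $x_k$ and $x_{k-1}$ both tend to $\bar x$ along a subsequence. Passing to the limit in (2), we see that $\bar x$ minimizes $\langle x-\bar x,\nabla h(\bar x)\rangle+\frac1{2\mu}\|x-\bar x\|^2+\Phi(x)$. The one-sided derivatives of this function at $\bar x$, in both directions along each axis, are therefore nonnegative. This is (3).

*(b) Boundedness.* Suppose that $R_k=\max_{l\le k}\|x_l\|\to\infty$. Then $\|x_k\|=R_k$ infinitely often, so $x_k/R_k$ tends to a unit vector $z$ along a subsequence. We restrict $k$ to this subsequence.

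Since $H(Ax_k)\le g(x_k)\le g(x_0)$, the vectors $Ax_k$ are bounded. Hence $Az=0$, and so $\langle z,\nabla h\rangle\equiv0$.

Let $l=l(k)$ be the first index in $\{0,1,\dots,k\}$ with $\langle z,x_l\rangle\ge\langle z,x_k\rangle$. As $\|x_l\|\le R_k$,

$$
\|x_l/R_k-z\|^2\le2-2\langle z,x_k/R_k\rangle\to0 .
$$

For large $k$, it follows that $l\ge1$ and that $\operatorname{sign}(x_{l,i})=\operatorname{sign}(z_i)$ whenever $z_i\ne0$. Multiply (5) at index $l$ by $z_i$, and sum over these $i$:

$$
\langle z,x_l-x_{l-1}\rangle=-\mu\sum_i|z_i|\,\varphi'(|x_{l,i}|)\le0 .
$$

Thus $\langle z,x_{l-1}\rangle\ge\langle z,x_k\rangle$, contradicting the choice of $l$.

*(c) Convergence.* Let $\bar x$ be a cluster point, so that (6) holds. For each $s\in\{-1,0,1\}^m$ that agrees with $\operatorname{sign}(\bar x)$ on the support of $\bar x$, define

$$
g_s(x)=h(x)+\sum_i\varphi(s_ix_i)\quad\text{on the subspace }\{x:\ x_i=0\text{ whenever }s_i=0\}.
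$$

Each of these finitely many functions is analytic near $\bar x$ in its subspace, and $g_s(\bar x)=g(\bar x)$.

If $x_k$ is close to $\bar x$, then $s=\operatorname{sign}(x_k)$ is one of these patterns, and $g_s(x_k)=g(x_k)$. By (5), for $s_i\neq0$,

$$
\partial_ig_s(x_k)=\partial_ih(x_k)-\partial_ih(x_{k-1})-(x_{k,i}-x_{k-1,i})/\mu .
$$

So the gradient of $g_s$ within its subspace has norm at most $(M+1/\mu)d_k$ at $x_k$. The gradient inequality now provides $\theta\in[\frac12,1)$, $C>0$ and $r\in(0,1]$ such that

$$
\Delta_k^\theta\le Cd_k\qquad\text{whenever }\|x_k-\bar x\|<2r .
$$

(If $s=0$, then $x_k=\bar x=0$ and this is trivial.)

If also $d_k<r$, then $(\Delta_k+ad_k^2)^\theta\le\Delta_k^\theta+a^\theta d_k^{2\theta}\le(C+a^\theta)d_k$. With $c=a/(C+a^\theta)$, this bound and (4) give

$$
c\,d_k\le\int_{\Delta_k}^{\Delta_k+ad_k^2}t^{-\theta}\,dt\le\int_{\Delta_k}^{\Delta_{k-1}}t^{-\theta}\,dt . \tag{7}
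$$

By (6) and $\theta<1$, we can choose $N$ such that $d_k<r$ for all $k>N$ and

$$
\|x_N-\bar x\|+\frac1c\int_0^{\Delta_N}t^{-\theta}\,dt<r .
$$

If $x_N,\dots,x_{k-1}$ lie within $r$ of $\bar x$, then $x_k$ lies within $2r$. So (7) holds at the indices $N+1,\dots,k$, and summing it shows that $x_k$ lies within $r$ as well. By induction, (7) holds for all $k>N$. Hence $\sum_{k>N}d_k<r$. ∎

*Remark 1.* Neither the constant $M'$ nor convexity of $h$ was used. On the other hand, the two parts of Proposition 1 show that the hypotheses on $h$ in (b) and (c), respectively, cannot be omitted.

## IV. The Exponential Penalty

The algorithm implemented in [1] takes $f(t)=1-e^{-t}$ and $h(x)=\|Ax-b\|^2$. In this case, convergence follows without part (c) or the gradient inequality. We use the following textbook fact instead.

*Maximum principle on analytic sets* [14]: Let $Z\subset\mathbb C^p$ be the common zero set of finitely many entire functions, and let $D$ be a bounded open set containing a non-isolated point $v$ of $Z$. If $U$ is holomorphic near $Z\cap\overline D$, then $|U(v)|\le|U(u)|$ for some $u\in Z\cap\partial D$.

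**Proposition 2.** *For $f(t)=1-e^{-t}$ and $h(x)=\|Ax-b\|^2$, every bounded set contains only finitely many stationary points of (1).*

*Proof.* Fix a sign pattern with $p\ge1$ nonzero entries, and put $u_i=|x_i|/\sigma$ on its support. The equations in (3) become

$$
e^{-u_i}=\ell_i(u),\qquad i=1,\dots,p,
$$

with affine functions $\ell_i$. Their solution set $Z\subset\mathbb C^p$ is closed, so it suffices to show that all its points are isolated.

Suppose that $v\in Z$ is not isolated. For large $R$, put

$$
D=\{u:\max_i|u_i|<R^2\},\qquad P(u)=\prod_{i=1}^p(1+u_i/R).
$$

On $Z\cap\overline D$, we have $e^{-\operatorname{Re}u_i}=|\ell_i(u)|=O(R^2)$, so $\operatorname{Re}u_i\ge-R/2$. Every factor of $P$ therefore has modulus at least $1/2$ there. On $\partial D$, some factor has modulus at least $R-1$. The maximum principle for $1/P$ gives $|P(v)|\ge2^{1-p}(R-1)$. But $P(v)\to1$ as $R\to\infty$, a contradiction. ∎

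By Theorem 1(a), (b) and Proposition 2, the iterates are bounded and have finitely many cluster points. They eventually stay in small, mutually separated balls around these points. Since $d_k\to0$, they eventually stay in one ball. So there is only one cluster point, and the sequence converges.

## V. Conclusion

Convergence of the SCSA thresholding iteration follows from the descent inequality (4), the coordinate equation (5), and one classical property of analytic functions. For least squares, it holds for every admissible penalty and every $0<\mu<1/M$, with no assumption on the sensing matrix or on boundedness of the iterates. For a general convex loss, cluster points are still stationary, but convergence can fail.

## Appendix: Proof of Proposition 1

Here $\varphi'(t)=e^{-t}$ and $M'=1$. Both examples have $M\le1$, so $\mu=1/4<1/(M+M')$.

*Part 1.* Take $m=1$ and $h(x)=4\log(1+e^{-x})$. Then $0<h''\le1$ and $h'(x)=-4/(1+e^x)$. For $x<0$, both terms of the equation in (3) are negative. For $x\ge0$, we have $h'(x)\le-2e^{-x}<-\varphi'(x)$. Thus (3) fails everywhere.

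*Part 2.* We adapt the familiar spiral examples for gradient flows (see [8], [15]) by prescribing the orbit and interpolating the loss. The tool is the Whitney–Glaeser extension theorem [16], [17], in the following form. Suppose that points $y_k\in\mathbb R^2$, numbers $\gamma_k$ and vectors $G_k$ satisfy, for all $k,l$,

$$
\|G_l-G_k\|\le\varepsilon\|y_l-y_k\|,\qquad |E_{kl}|\le\varepsilon\|y_l-y_k\|^2, \tag{8}
$$

where $E_{kl}=\gamma_l-\gamma_k-\langle G_k,y_l-y_k\rangle$. Then some $\psi\in C^1(\mathbb R^2)$ has $\psi(y_k)=\gamma_k$, $\nabla\psi(y_k)=G_k$, and a $C_0\varepsilon$-Lipschitz gradient, with $C_0$ an absolute constant.

For $t\ge1$, define

$$
y(t)=(3,3)+(1+t^{-1/3})(\cos\log t,\ \sin\log t)\in[1,5]^2,
$$

and $\eta(t)=y(t)/\mu+\nabla\Phi(y(t))$. Both curves have first derivative $O(1/t)$ and second derivative $O(1/t^2)$. Put

$$
y_k=y(k),\qquad G_k=\eta(k)-\eta(k+1),\qquad \gamma_k=\sum_{j\ge k}\langle G_j,\,y_j-y_{j+1}\rangle .
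$$

Then $G_k$ and $\gamma_k$ are $O(1/k)$, and $G_{k+1}-G_k=O(1/k^2)$. We check (8) in two ranges.

- If $k<l\le2k$, the angle between the points gives $\|y_l-y_k\|\ge\sin\log(l/k)\ge(l-k)/(4k)$. Moreover, $G_l-G_k=O((l-k)/k^2)$ and
$$
E_{kl}=\sum_{j=k}^{l-1}\langle G_j-G_k,\,y_{j+1}-y_j\rangle=O\big((l-k)^2/k^3\big).
$$
- If $l>2k$, the difference of the radii gives $\|y_l-y_k\|\ge k^{-1/3}/5$. Moreover, $G_l-G_k$ and $E_{kl}$ are $O(1/k)$.

The reverse order of the indices is covered by the identity $E_{kl}+E_{lk}=\langle G_l-G_k,y_l-y_k\rangle$. Hence (8) holds for $k,l\ge N$ with $\varepsilon=O(N^{-1/3})$. Choose $N$ so large that the resulting $\nabla\psi$ is $\frac12e^{-5}$-Lipschitz.

Let $q\in C^2(\mathbb R)$ equal $e^{-t}$ on $[1,5]$ and be quadratic on each side of this interval, so that $e^{-5}\le q''\le e^{-1}$. Define

$$
h(t_1,t_2)=\psi(t_1,t_2)+q(t_1)+q(t_2).
$$

This function is strongly convex and has $M<1$. For $k\ge N$,

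$$
\nabla h(y_k)=G_k-\nabla\Phi(y_k)=-\frac{y_{k+1}-y_k}{\mu}-\nabla\Phi(y_{k+1}).
$$

Thus, when the previous iterate is $y_k$, the gradient of the objective in (2) vanishes at $y_{k+1}$. That objective is strictly convex, because $2t^2-e^{-|t|}$ is. Starting from $x_0=y_N$, the iteration therefore produces $x_k=y_{N+k}$. The cluster set of this sequence is the unit circle centred at $(3,3)$. ∎
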